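# A Fibonacci Staircase in Hierarchical Off-Policy Evaluation: The Cost of Options in Rapidly Mixing MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) of a hierarchical policy must track the active option as well as the state. Intra-Option Fitted Q-Evaluation (IO-FQE) does this with unannotated data, but its error bounds assume a realizable, Bellman-complete function class, and the effect of the number of options $K$ was left open. We determine this effect when the function class is replaced by strong mixing. The data are $N$ trajectories from a known Markov behavior policy, action ratios are at most $C\ge2$, and each state-action pair has maximal correlation at most $\sigma$ with the next state. State spaces are unrestricted, and state distributions may vary with time. For $K=\lceil\sigma^{-2\kappa}\rceil$ and discount factor $\gamma$, the exponent $\alpha$ of the minimax error $N^{-\alpha}$ converges as $\sigma\to0$ to

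$$\min\Big\{\frac12,\ \log_C\frac{2}{\gamma\,\varphi_{\lfloor\kappa\rfloor}}\Big\},$$

where $\varphi_0,\varphi_1,\varphi_2,\varphi_3,\ldots\approx0,1,1.618,1.839,\ldots$ are the generalized Fibonacci constants. The limiting exponent thus descends in steps from $1/2$, for flat policies, toward that of plain importance sampling. For fixed $\sigma\le1/(512\sqrt C)$, the sample complexity at constant normalized accuracy is polynomial in the horizon for each $K$, but is a stretched exponential in $K$ at long horizons.

## 1 Introduction

Off-policy evaluation asks what return a target policy would earn, given data collected by another policy. In the options framework (Sutton et al., 1999), the target calls a subroutine, runs it until it terminates, and then calls another. Its only memory is the identity of the active option. It is natural to expect so small a memory to have a small statistical cost, especially if the environment forgets its own past almost immediately.

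Two estimators address this problem. The option-level importance sampling of Guo et al. (2017) needs no function class, but its variance can be exponential in the horizon. IO-FQE (Deng and Hanna, 2026) fits a value function on the state-option space. Its error bounds are polynomial in the horizon, provided that the function class is realizable and Bellman complete there. Deng and Hanna describe hierarchical OPE as a problem of choosing the right target, and they leave open how the estimation error scales with the number of options.

In this paper, we ask how much of their guarantee survives without the assumptions on the function class. We study a favorable setting, with full trajectories, a known behavior policy, bounded action ratios, and nearly independent consecutive states. Here a flat policy can be evaluated at almost the parametric rate with no function class. A hierarchical policy cannot. An option can store the location of information that the environment has buried in noise, and it can pass that information to its successor by choosing when to terminate. The efficiency of this relay sets the minimax rate.

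The paper makes three contributions. First, we construct two-action MDPs with constant concentrability on which the relay limits every estimator (Theorem 4.1). Second, we give an estimator, built from signed eligibility traces, whose exponent matches this lower bound in the strong-mixing limit (Theorem 3.1). Together they yield the staircase of exponents (Theorem 2.4) and the stretched-exponential dependence on the number of options (Corollary 2.5). Third, we show that the staircase is due to call-and-return execution. If the high-level policy may see which option has just terminated, then $O(\sigma^{-2})$ options already force a sample size exponential in the horizon (Proposition 4.2).

## 2 Problem Formulation

This section defines the minimax problem and states its solution. The symbol $\lesssim$ hides only absolute constants, and $[W]=\{1,\dots,W\}$.

### 2.1 The Primitive MDP and Behavior Trajectories

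Let $\mathcal M=(\mathcal S,\mathcal A,P,R,\gamma,\nu_0)$ be an MDP with standard Borel state and action spaces, rewards in $[0,1]$, discount $\gamma\in(0,1)$, and initial distribution $\nu_0$. Write $H=1/(1-\gamma)$. The dataset consists of $N$ independent trajectories $(s_t,a_t,r_t)_{t\ge0}$ from a known Markov behavior policy $p_{\mathcal D}$. Let $\nu_t$ be the law of $s_t$ in the data. Expectations refer to the data distribution unless stated otherwise.

**Assumption 2.1 (Mixing).** For every $t\ge0$, the maximal correlation between $(s_t,a_t)$ and $s_{t+1}$ is at most $\sigma\in(0,1]$. That is, for all square-integrable $f$ and $g$,

$$\operatorname{Cov}\big(g(s_t,a_t),f(s_{t+1})\big)\le\sigma\sqrt{\operatorname{Var}g(s_t,a_t)\,\operatorname{Var}f(s_{t+1})}.$$

As $\sigma\to0$, this condition approaches the one that defines a sequence of contextual bandits.

### 2.2 Minimax Evaluation of Hierarchical Target Policies

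A hierarchical policy $\Pi=(\mu,\mathcal O)$ consists of a high-level policy $\mu(o\mid s)$ and a finite set of options. Option $o$ acts according to $\pi_o(\cdot\mid s)$ and terminates on arrival in $s$ with probability $\beta_o(s)$. At time $0$, and after each termination, an option is drawn from $\mu(\cdot\mid s)$. The target of estimation is $J(\Pi)=\mathbb E^\Pi\sum_t\gamma^tr_t$.

**Assumption 2.2 (Action coverage).** For a constant $C\ge2$, every $\pi_o(\cdot\mid s)$ has a density $w_o(s,\cdot)\le C$ with respect to $p_{\mathcal D}(\cdot\mid s)$.

Throughout, $\lambda=\sigma\sqrt C$.

**Definition 2.3 (Minimax risk).** For fixed $\gamma$ and $C$, let

$$\mathfrak R_N(K,\sigma)=\sup_{(\mathcal S,\mathcal A,p_{\mathcal D},\Pi)}\ \inf_{\hat J}\ \sup_{(P,R,\nu_0)}\ \mathbb E\,|\hat J-J(\Pi)|.$$

The outer supremum is over designs with at most $K$ options that satisfy Assumption 2.2. The inner supremum is over MDPs that satisfy Assumption 2.1. In particular, the estimator knows both policies completely.

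Set $\varphi_0=0$. For $\ell\ge1$, let $\varphi_\ell\in[1,2)$ be the positive solution of $\sum_{k=1}^\ell\varphi^{-k}=1$, so that $\varphi_2$ is the golden ratio. Define $\alpha_0=1/2$ and

$$\alpha_\ell=\min\Big\{\frac12,\ \log_C\frac2{\gamma\varphi_\ell}\Big\}\qquad(\ell\ge1).$$

**Theorem 2.4 (Staircase of minimax exponents).** Fix $\gamma\in(0,1)$, $C\ge2$ and $\kappa\ge0$, and let $K_\sigma=\lceil\sigma^{-2\kappa}\rceil$. Then

$$\lim_{\sigma\to0}\liminf_{N\to\infty}\frac{-\log\mathfrak R_N(K_\sigma,\sigma)}{\log N}=\lim_{\sigma\to0}\limsup_{N\to\infty}\frac{-\log\mathfrak R_N(K_\sigma,\sigma)}{\log N}=\alpha_{\lfloor\kappa\rfloor}.$$

*Table 1: The exponents $\alpha_\ell$ as $\gamma\to1$. Flat policies have $\kappa=0$.*

| $\ell=\lfloor\kappa\rfloor$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\varphi_\ell$ | 0 | 1 | 1.618 | 1.839 | 1.928 | 1.966 |
| $\alpha_\ell$ for $C=2$ | 0.5 | 0.5 | 0.306 | 0.121 | 0.053 | 0.025 |
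| $\alpha_\ell$ for $C=8$ | 0.5 | 0.333 | 0.102 | 0.040 | 0.018 | 0.008 |

The bounds behind Theorem 2.4 are nonasymptotic, so they also apply when $\sigma$ is fixed and $K$ grows.

**Corollary 2.5 (Stretched-exponential cost of options).** Suppose $\lambda\le1/512$, and let $N^*$ be the least $N$ with $\mathfrak R_N(K,\sigma)\le H/256$. For every $K$ and $\gamma$,

$$\tfrac12\min\{H,K^{\theta_-}\}-3\ \le\ \log_CN^*\ \lesssim\ \min\{H,K^{\theta_+}\}\,\log\frac{CKH}\lambda,$$

where

$$\theta_-=\frac{\log2}{\log(8/\lambda^2)},\qquad\theta_+=\frac{\log\big(2/(1-\sqrt{32\lambda})\big)}{\log\big(1/(16\lambda^2)\big)}.$$

Both exponents lie in $(0,1)$, and $\theta_+/\theta_-\to1$ as $\lambda\to0$.

Thus no fixed positive value of $\sigma$ permits a sample complexity polynomial in both $K$ and $H$. The hard instances meet the coverage conditions of Deng and Hanna, so mixing and coverage together cannot replace their assumptions on the function class. All proofs are in Appendix A.

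## 3 Intra-Option Cumulant Evaluation

Mixing of the states does not imply mixing of the state-option process, since an option may never terminate. Discarding old importance weights is therefore not enough. Our estimator instead bootstraps from values averaged over states, at a rate that depends on the age of the option. Section 3.1 builds the traces, and Section 3.2 corrects the bias of the averaging.

### 3.1 Signed Traces from Primitive Trajectories

Fix a depth $\ell\ge0$ and a slack $\delta\in(0,1/4]$, and put $q=(1-\delta)/2$. Let $\rho$ be the unique positive solution of

$$\sum_{k=1}^\ell(1-q)q^{k-1}\rho^{-k}+\delta q^\ell\rho^{-\ell-1}=1.\tag{1}$$

Define weights $v_k$ and bootstrap fractions $c_k$ by $v_\ell=\delta/\rho$, $c_\ell=1$, and

$$v_k=\frac{1-q+qv_{k+1}}\rho,\qquad c_k=\frac{1-v_{k+1}}2\qquad(0\le k<\ell).$$

A *trace* is a real vector $e(k,o)$ indexed by an age $k\in\{0,\dots,\ell\}$ and an option $o$. At step $u$ of a trajectory, write $\tilde e(k,o)=w_o(s_u,a_u)e(k,o)$ and define two linear maps:

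$$\begin{aligned}
\operatorname{Next}_u(e)(k+1,o)&=\gamma\,(1-\beta_o(s_{u+1}))\,\tilde e(k,o)\qquad(k<\ell),\\
\operatorname{Next}_u(e)(0,o)&=\gamma\,\mu(o\mid s_{u+1})\sum_{k<\ell}\sum_{o'}\big(\beta_{o'}(s_{u+1})-c_k\big)\,\tilde e(k,o'),\\
\operatorname{Out}_u(e)(\star)&=\gamma\sum_{k<\ell}\sum_oc_k\,\tilde e(k,o),\qquad\operatorname{Out}_u(e)(o)=\gamma\,\tilde e(\ell,o).
\end{aligned}$$

The symbol $\star$ stands for a fresh call to $\mu$. At age $k<\ell$, a fraction $c_k$ is bootstrapped as if the option had terminated. The subtraction in $\beta_{o'}-c_k$ compensates for this, and it can make the trace negative. At age $\ell$, all remaining mass is bootstrapped with its option label.

Let $T=\lceil H\log N\rceil$. A *node* is either a sink $\dagger$ or a pair $x=(t,i)$ with $0\le t<T$ and $i\in\{\star\}\cup\mathcal O$. Write $t(x)=t$ and $t(\dagger)=T$. Let $\iota_\star(s)$ be the trace with mass $\mu(o\mid s)$ at each $(0,o)$, and let

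$$\iota_o(s)=\beta_o(s)\,\iota_\star(s)+(1-\beta_o(s))\,\mathbf 1_{(\ell,o)}.$$

Each node $x=(t,i)$ starts a trace $e^x_t=\iota_i(s_t)$, which evolves by $e^x_{u+1}=\operatorname{Next}_u(e^x_u)$. One trajectory then defines a matrix $X$ on the nodes:

$$X[x,(u+1,i')]=\operatorname{Out}_u(e^x_u)(i')\quad(t\le u<T-1),\qquad X[x,\dagger]=\sum_{u=t}^{T-1}r_u\sum_{k,o}\tilde e^x_u(k,o).$$

All other entries are zero, so $X$ is strictly upper triangular in time.

### 3.2 Estimation via a Cumulant Expansion

Let $M_m=\mathbb E[X^m]$. Define the *cumulants* $B_m$ recursively by

$$M_m=\sum_{j=1}^mB_jM_{m-j}\qquad(m\ge1).\tag{2}$$

Let $\hat M_m$ be the average of $X^m$ over the $N$ trajectories, and obtain $\hat B_m$ from these averages by the same recursion. The estimator of order $n$ is

$$\hat J=\Big(I-\sum_{m=1}^n\hat B_m\Big)^{-1}\big[(0,\star),\dagger\big],\quad\text{clipped to }[0,H].$$

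It uses neither option annotations nor state features.

**Theorem 3.1 (Error bound).** Suppose Assumptions 2.1 and 2.2 hold, $|\mathcal O|\le K$ and $N\ge3$. Choose $\ell$ and $\delta$ such that

$$\xi:=16\lambda\big(1+(4\lambda)^\ell\sqrt K\big)\quad\text{satisfies}\quad2\xi\le\delta\le\tfrac14.$$

Let $\alpha=\min\{1/2,\log_C(1/(\gamma\rho))\}$ and $n=\lceil\alpha\log N/\log(1/\xi)\rceil$. Then

$$\mathbb E|\hat J-J(\Pi)|\ \lesssim\ \frac{\sqrt C\,K^4H^9\log^6N}{\delta^2}\ N^{-\alpha\left(1-\frac{\log\delta}{\log\xi}\right)}.$$

**Summary of the tradeoff.** On every trajectory, the traces shrink by a factor $\gamma\rho$ per step relative to the importance weights. This gives the exponent $\alpha$, and $\rho\to\varphi_\ell/2$ as $\delta\to0$. A small depth $\ell$ therefore reduces noise. However, our bound on the cumulants requires $\lambda^{\ell+1}\sqrt K$ to be small: the option label must have lost its correlation with the state by the time it is bootstrapped. For $K=K_\sigma$ and small $\sigma$, the least such depth is $\lfloor\kappa\rfloor$.

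## 4 Hard Instances

This section shows that the loss at each step of the staircase is unavoidable. Fix $\ell\ge1$ and $N\ge1$, and put

$$W=\lceil\lambda^{-2}\rceil,\qquad L=\lceil\log_C(4N)\rceil.$$

### 4.1 Environment and Option Construction

**States.** A state consists of a clock $t\in\{0,\dots,L+1\}$, a tag $i\in[4LN^2]$, a sign $b\in\{\pm1\}$, and a *board*. The board has one cell for each word in $[W]^k$, for $0\le k\le\ell$. A cell at depth $k$ holds a *route* in $[W]^{\ell-k}$ and a sign. The sign of the root cell is always $+1$.

**Unknown parameters.** The MDP is indexed by keys $\chi_t:[4LN^2]\to\{\pm1\}$. We fix $\chi_0\equiv\chi_{L+1}\equiv1$ and set $\chi_L\equiv\theta$ for an unknown $\theta\in\{\pm1\}$. The keys for $0<t<L$ are arbitrary. The *hidden sign* of a state is $h(s)=b\,\chi_t(i)$.

**Dynamics.** The initial state is uniform among states with clock $0$. The actions are $0$ and $1$, and the reward is $a\,\mathbf 1\{t\ge L\}$. To generate $s'$ from $(s,a)$, first draw a uniform state with clock $\min\{t+1,L+1\}$. If $a=1$ and $t<L$, modify its board as follows. For each cell $\omega$ of $s$ at depth less than $\ell$, holding route $(j,\mathbf j')$ and sign $z$, overwrite cell $\omega j$ of $s'$ with route $\mathbf j'$ and sign $z\,h(s)h(s')$. Each entry thus moves one level down, where it sits among $W-1$ random decoys.

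**Behavior policy.** In every state, action $1$ is taken with probability $1/C$.

**Options.** Two options $o_0$ and $o_1$ always play $0$ and $1$, respectively, and never terminate. The others are *relay options* $(\tau,j_1,\dots,j_\ell)\in\mathbb Z_{\ell+1}\times[W]^\ell$, which play $1$ when $t<L$ and $0$ otherwise.

At a state with clock $t\le L$, let $k\in[\ell+1]$ satisfy $k\equiv t-\tau\pmod{\ell+1}$. The relay option terminates exactly when $k=\ell+1$, or when $k\le\ell$ and cell $j_1\cdots j_k$ has sign $+1$. It never terminates at clock $L+1$.

**High-level policy.** For $t<L$, $\mu$ selects the relay option given by $\tau=t\bmod(\ell+1)$ and the route of the root. The one exception is that it selects $o_0$ when $t=0$ and $b=-1$. For $t\ge L$, it selects $o_1$ if $b=+1$ and $o_0$ otherwise.

Neither policy depends on the keys.

### 4.2 Results

**Theorem 4.1 (Lower bound).** Every instance above satisfies Assumptions 2.1 and 2.2. At every time $t$, the state distribution under $\Pi$ is at most $\frac32\nu_t$. Every estimator that uses $N$ trajectories has expected error at least $\frac H{16}(\gamma\varphi_\ell/2)^L$ on one of these instances. Consequently,

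$$\mathfrak R_N(K,\sigma)\ \ge\ \frac H{16}\Big(\frac{\gamma\varphi_\ell}2\Big)^{\lceil\log_C(4N)\rceil}\qquad\text{whenever }K\ge(\ell+1)W^\ell+2.$$

A relay option follows its entry down the board, and terminates when the current hidden sign equals the one at its initiation. It hands that sign to its successor unless it sees $\ell$ mismatches in a row. The probability that $L$ fair coins avoid such a run is of order $(\varphi_\ell/2)^L$. The data, in contrast, connect time $0$ with time $L$ only through $L$ consecutive plays of action $1$.

Relative to the discounted behavior occupancy, the concentrability coefficients of Deng and Hanna satisfy $C_{\rm state}\le3/2$ and $C_{\rm IO}\le3C/2$. The behavior policy can also be run as a hierarchical policy with the target's $\mu$ and $\beta_o$. Its annotations are then functions of the observed states, so recording them does not help.

**Proposition 4.2 (Two variations).** The following hold with $2W+2$ options, under Assumptions 2.1 and 2.2.

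1. If $\mu$ may also depend on the option that has just terminated, the minimax error from $N$ trajectories is at least $H\gamma^{\lceil\log_C(4N)\rceil}/4$.
2. If $\Pi$ is a call-and-return policy, but only one transition of each trajectory is recorded, at a time chosen in advance, the minimax error is at least $H\gamma^2/32$ for every $N$.

Part 1 forces $\log_CN=\Omega(H)$ at accuracy $H/256$, although with equally many call-and-return options and $\lambda\le1/512$, a sample size polynomial in $H$ suffices. Part 2 explains why Theorem 3.1 uses trajectories.

## 5 Related Work

The results connect three topics: evaluation of policies with memory, evaluation without Bellman completeness, and multi-step corrections.

**Policies with memory.** The closest work is that of Deng and Hanna (2026) and Guo et al. (2017), neither of which gives a minimax lower bound. For POMDPs, Zhang and Jiang (2024) observe that their coverage coefficients deteriorate with the memory of the target. Zhang and Jiang (2025) prove hardness for algorithms that query a history-dependent target only on logged histories. Jajoo (2026) proves hardness in POMDPs when the behavior policy has memory. Our lower bound concerns a fully observed MDP with a Markov behavior policy, applies to all estimators, and quantifies the effect of memory size.

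**Evaluation without Bellman completeness.** Hu and Wager (2023) obtain minimax exponents for POMDPs in terms of overlap and the mixing times of the full chains under both policies. Our state-option chain need not mix, and the relevant decay rate must be derived from $K$ and $\sigma$. Sekhari et al. (2021) extrapolate short importance-sampled returns by autoregression in low-rank MDPs. Our estimator is similar in spirit but assumes no rank bound. Foster et al. (2022) and Jia et al. (2024) prove lower bounds for flat policies under realizability and concentrability. We borrow their device of hiding latent variables in a state space so large that states do not repeat. Unlike theirs, our instances supply no small realizable class, and they mix so strongly that flat evaluation is nearly parametric.

**Multi-step corrections.** Off-policy traces go back to Precup et al. (2000). Harutyunyan et al. (2018) use traces to separate the executed termination rule from the evaluated one. Recursion (2) defines Boolean cumulants (Speicher and Woroudi, 1997), and it is a form of the projection method of Zwanzig (1960). The constants $\varphi_\ell$ are classical growth rates of run-length-constrained sequences, computed by the method of Shannon (1948). Hiding an entry among decoys is borrowed from the index problem in communication complexity (Kremer et al., 1999).

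## 6 Conclusion

Without a suitable function class, hierarchical OPE is statistically harder than flat OPE, even under strong mixing and good coverage. In the strong-mixing limit, the minimax exponent is determined by the number of steps for which an option label can remain correlated with the state. Generalized Fibonacci constants appear because a terminating option can communicate with its successor only through the state in which it stops.

The results have several limitations. The upper bound needs trajectories, a known behavior policy and small $\sigma\sqrt C$, and its polynomial factors are not optimized. The exponents match only as $\sigma\to0$; for fixed $\sigma$ we obtain upper and lower bounds on them. The hard instances contain a clock and grow with $N$.

Three questions remain: the exact exponent at fixed $\sigma$, the corresponding problem for stationary data, and the case of an unknown behavior policy.

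## References

- B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 1965.
- Y. Deng and J. P. Hanna. Intra-option fitted Q-evaluation: Evaluating hierarchical policies from non-hierarchical data. *NeurIPS*, 2026. arXiv:2611.10543.
- D. J. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
- Z. Guo, P. S. Thomas and E. Brunskill. Using options and covariance testing for long horizon off-policy policy evaluation. *NeurIPS*, 2017.
- A. Harutyunyan, P. Vrancx, P.-L. Bacon, D. Precup and A. Nowé. Learning with options that terminate off-policy. *AAAI*, 2018.
- Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 2023.
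- P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.
- Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*, 2024.
- I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.
- D. Precup, R. S. Sutton and S. Singh. Eligibility traces for off-policy policy evaluation. *ICML*, 2000.
- A. Sekhari, C. Dann, M. Mohri, Y. Mansour and K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021.
- C. E. Shannon. A mathematical theory of communication. *Bell System Technical Journal*, 1948.
- R. Speicher and R. Woroudi. Boolean convolution. *Fields Institute Communications*, 1997.
- R. S. Sutton, D. Precup and S. Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 1999.
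- H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 1975.
- Y. Zhang and N. Jiang. On the curses of future and history in future-dependent value functions for off-policy evaluation. arXiv:2402.14703, 2024.
- Y. Zhang and N. Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. *ICLR*, 2025.
- R. Zwanzig. Ensemble method in the theory of irreversibility. *Journal of Chemical Physics*, 1960.

## Appendix A: Theoretical Analysis

Sections A.1 and A.2 prove Theorem 3.1 and work under its hypotheses. Section A.3 proves the lower bounds, and Section A.4 combines the two. We use two published results.

- **Moment inequality** (von Bahr and Esseen, 1965). For independent mean-zero real variables $Y_j$ and $1\le p\le2$, $\mathbb E|\sum_jY_j|^p\le2\sum_j\mathbb E|Y_j|^p$.
- **Tensorization** (Witsenhausen, 1975). For finitely many independent pairs $(U_j,V_j)$, the maximal correlation between $(U_j)_j$ and $(V_j)_j$ is the largest maximal correlation of a single pair.

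The matrix norm $\|\cdot\|$ is the maximum absolute row sum, and $d\le3KT$ is the number of nodes. Let $\mathcal F_u$ denote the history up to and including $s_u$. For a trace, put $|e|_v=\sum_{k,o}v_k|e(k,o)|$.

### A.1 Trace Consistency

**Lemma A.1 (Weights).** The following hold.

1. $\delta\le v_\ell\le\dots\le v_0=1$.
2. $0<c_0\le\dots\le c_\ell=1$ and $c_{k+1}\le4c_k$. In particular, $c_k\ge4^{k-\ell}$.
3. $1-\rho\ge q^\ell/4$, and $\rho\to\varphi_\ell/2$ as $\delta\to0$.
4. For every trace $e$,

$$|\operatorname{Next}_u(e)|_v+\gamma\delta\sum_{k,o}c_k|\tilde e(k,o)|\le\gamma\rho\,|\tilde e|_v.\tag{3}$$

*Proof.* If $\ell=0$, then $\rho=\delta$, $v_0=c_0=1$ and $\operatorname{Next}_u=0$, so all claims hold. Let $\ell\ge1$.

The left side of (1) is strictly decreasing in $\rho$. It exceeds $1$ at $\rho=1-q$ and equals $1-(1-\delta)q^\ell$ at $\rho=1$. Hence $1/2<\rho<1$. Unrolling the recursion for $v_k$ and using (1) gives $v_0=1$. The recursion is increasing and $v_{\ell-1}>(1-q)/\rho>v_\ell$, so $v_k$ is strictly decreasing in $k$. This proves part 1, and it shows that $c_k$ is positive and increasing.

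For $k<\ell$, the definitions give

$$1-\rho v_k=2qc_k=(1-\delta)c_k.\tag{4}$$

For $1\le k<\ell$, write $1-\rho v_k=(1-\rho)+\rho(1-v_k)$. Since $q\ge3/8$, this yields

$$c_k=c_0+(\rho/q)c_{k-1}\le4c_{k-1}.$$

Also $c_{\ell-1}=(1-\delta/\rho)/2\ge1/4$, which completes part 2.

The same recursion gives $1/4\le c_{\ell-1}\le2c_0q^{1-\ell}$, so $1-\rho=2qc_0\ge q^\ell/4$. As $\delta\to0$, the left side of (1) converges pointwise to the strictly decreasing function $\sum_{k=1}^\ell(2\rho)^{-k}$. Its root therefore converges to $\varphi_\ell/2$, which proves part 3.

For part 4, the triangle inequality reduces the claim to a single coordinate $(k,o)$. For $k=\ell$ it reads $\delta\le\rho v_\ell$, which holds with equality. For $k<\ell$ it reads

$$|\beta-c_k|+(1-\beta)v_{k+1}+\delta c_k\le\rho v_k\qquad(\beta\in[0,1]).$$

The left side is convex in $\beta$ and equals $1-(1-\delta)c_k$ at both endpoints. Now apply (4). ∎

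Fix a node $x=(t,i)$. For $m\ge0$, define

$$e^{(m)}_u=\sum_{y\ne\dagger}X^m[x,y]\,e^y_u,$$

where $e^y_u=0$ for $u<t(y)$. At time $t$, $e^{(0)}_t=\iota_i(s_t)$ and $e^{(m)}_t=0$ for $m\ge1$. By linearity, for $t\le u<T-1$,

$$\begin{aligned}
e^{(m)}_{u+1}&=\operatorname{Next}_u(e^{(m)}_u)+\sum_{i'}X^m[x,(u+1,i')]\,\iota_{i'}(s_{u+1}),\\
X^{m+1}[x,(u+1,\cdot)]&=\operatorname{Out}_u(e^{(m)}_u),\qquad X^{m+1}[x,\dagger]=\sum_{u'=t}^{T-1}r_{u'}\sum_{k,o}\tilde e^{(m)}_{u'}(k,o).
\end{aligned}\tag{5}$$

**Lemma A.2 (Exact representation).** Let $S=(I-\sum_{m\ge1}B_m)^{-1}$ and $J_T=\mathbb E^\Pi\sum_{u<T}\gamma^ur_u$. Then $S[(0,\star),\dagger]=J_T$ and $\|S\|\le2H$.

*Proof.* The entries $M_m[x,y]$ and $B_m[x,y]$ vanish unless $t(y)-t(x)\ge m$, so all sums are finite. Summing (2) over $m$ gives $S=\sum_{m\ge0}M_m$.

Fix $x=(t,i)$, let $\bar e_u=\sum_me^{(m)}_u$, and sum (5) over $m$. The terms involving $c_k$ cancel in the recursion for $\bar e_u$, so $\bar e_u\ge0$. Moreover, $\bar w_u(o)=\sum_k\bar e_u(k,o)$ satisfies

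$$\bar w_{u+1}(o)=\gamma\sum_{o'}\bar w_u(o')w_{o'}(s_u,a_u)\Big[(1-\beta_{o'}(s_{u+1}))\mathbf 1\{o=o'\}+\beta_{o'}(s_{u+1})\mu(o\mid s_{u+1})\Big].$$

The bracket is the call-and-return transition of the option. Induction and a change of measure give, for bounded $f$,

$$\mathbb E\big[\bar w_u(o)w_o(s_u,a_u)f(s_u,a_u)\big]=\gamma^{u-t}\,\mathbb E^\Pi\big[\mathbf 1\{o_u=o\}f(s_u,a_u)\big].$$

Here $\Pi$ starts at time $t$ from $s_t\sim\nu_t$, with its option drawn from the option marginal of $\iota_i(s_t)$. Taking $x=(0,\star)$ and $f=R$ proves the first claim.

Every row of $S$ is nonnegative by (5). In row $x$, the entries at time $u\ge t$ sum to at most $\gamma^{u-t}$, and the sink entry is at most $H$. The sink row is a unit vector. Hence $\|S\|\le2H$. ∎

### A.2 Error Propagation

**Lemma A.3 (Moments).** For all $x\ne\dagger$ and all $y$, $|\mathbb E[X[x,y]\mid s_{t(x)}]|\le H/\delta$. For $m\ge1$,

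$$\mathbb E\|\hat M_m-M_m\|\le4d^2T\sqrt C\,\delta^{-m}N^{-\alpha}.$$

*Proof.* Fix $x=(t,i)$, and set

$$\Psi_u=\sum_m\delta^m|e^{(m)}_u|_v,\qquad\tilde\Psi_u=\sum_m\delta^m|\tilde e^{(m)}_u|_v.$$

We have $|\iota_{i'}(s)|_v\le1$ and $\|\operatorname{Out}_u(e)\|_1\le\gamma\sum_{k,o}c_k|\tilde e(k,o)|$. Thus (5) and (3) give

$$\Psi_{u+1}\le\sum_m\delta^m\Big(|\operatorname{Next}_u(e^{(m)}_u)|_v+\delta\|\operatorname{Out}_u(e^{(m)}_u)\|_1\Big)\le\gamma\rho\,\tilde\Psi_u.$$

In addition, $\Psi_t\le1$, $\tilde\Psi_u\le C\Psi_u$ and $\mathbb E[\tilde\Psi_u\mid\mathcal F_u]=\Psi_u$. Therefore

$$\mathbb E[\tilde\Psi_{t+j}\mid s_t]\le(\gamma\rho)^j,\qquad\tilde\Psi_{t+j}\le C^{j+1}(\gamma\rho)^j.$$

Since $v_k\ge\delta$, (5) also gives $|X^m[x,y]|\le\delta^{-m}\sum_{u=t}^{T-1}\tilde\Psi_u$. The first claim is the case $m=1$.

Put $p=1/(1-\alpha)\in(1,2]$. Because $C^\alpha\gamma\rho\le1$,

$$\|\tilde\Psi_{t+j}\|_p\le\|\tilde\Psi_{t+j}\|_\infty^\alpha\|\tilde\Psi_{t+j}\|_1^{1-\alpha}\le C^\alpha(C^\alpha\gamma\rho)^j\le\sqrt C.$$

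Hence $\|X^m[x,y]\|_p\le\delta^{-m}T\sqrt C$. By the moment inequality, the sample mean of this entry has expected absolute error at most $4\delta^{-m}T\sqrt C\,N^{-\alpha}$. Summing over entries proves the second claim. ∎

The next lemma is the only part of the upper bound that uses mixing.

**Lemma A.4 (Contraction on centered functions).** For each node $z\ne\dagger$, let $f_z$ have mean zero and $L_2$ norm at most $1$ under $\nu_{t(z)}$. Then, for every $x\ne\dagger$,

$$\Big\|\mathbb E\Big[\sum_{z\ne\dagger}X[x,z]f_z(s_{t(z)})\,\Big|\,s_{t(x)}\Big]\Big\|_2\le\frac\xi\delta.$$

*Proof.* Write $[Z]_u=\|\mathbb E[Z\mid s_u]\|_2$. This seminorm is monotone on nonnegative variables.

**Step 1: One transition.** Let $Z_o$ be square-integrable and $\mathcal F_u$-measurable, and let $Y=\sum_oZ_ow_o(s_u,a_u)$. Then $\mathbb EY=\sum_o\mathbb EZ_o$, and we claim that

$$[Y-\mathbb EY]_{u+1}\le\lambda\Big[\sum_o|Z_o|\Big]_u.\tag{6}$$

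Put $\bar Y=\sum_o\mathbb E[Z_o\mid s_u]\,w_o(s_u,a_u)$ and $\bar Z=\mathbb E[\sum_o|Z_o|\mid s_u]$. By the Markov property, $\mathbb E[Y\mid s_{u+1}]=\mathbb E[\bar Y\mid s_{u+1}]$. Assumption 2.1 therefore bounds the left side of (6) by $\sigma\|\bar Y\|_2$. Finally, $|\bar Y|\le C\bar Z$ and $\mathbb E[|\bar Y|\mid s_u]\le\bar Z$, so $\|\bar Y\|_2\le\sqrt C\|\bar Z\|_2$.

**Step 2: Reduction to trace densities.** Let $t=t(x)$, and take a test function $g$ with $\|g(s_t)\|_2=1$. Define $Z_u(k,o)=|g(s_t)e^x_u(k,o)|$ and $Z_u(k)=\sum_oZ_u(k,o)$. With sums over $t\le u<T$, put

$$\mathsf A_k=\sum_u\mathbb EZ_u(k),\qquad\mathsf P_k=\sum_u[Z_u(k)]_u,\qquad\mathsf R_k=\sum_u\sum_o[Z_u(k,o)]_u,$$

and let $\Sigma=\sum_{k<\ell}c_k\mathsf P_k$. All these quantities are finite. Applying (6) to each $Y=g(s_t)X[x,z]$, followed by Cauchy–Schwarz, gives

$$\Big|\mathbb E\Big[g(s_t)\sum_{z\ne\dagger}X[x,z]f_z(s_{t(z)})\Big]\Big|\le\lambda(\Sigma+\mathsf R_\ell).\tag{7}$$

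It suffices to bound the right side by $\xi/\delta$. For any state-dependent probability vector $(\psi_o)$ and any $f\in L_2$, Cauchy–Schwarz gives

$$\sum_o\|\psi_of\|_2\le\sqrt K\,\|f\|_2.\tag{8}$$

If $\ell=0$, the trace is a probability vector at time $t$ and vanishes afterward. Then $\Sigma=0$ and $\mathsf R_0\le\sqrt K$, which proves the lemma. Assume from now on that $\ell\ge1$.

**Step 3: Total bootstrapped mass.** Dividing (3) by $\gamma$ and using $\gamma,\rho\le1$ gives

$$|e^x_{u+1}|_v+\delta\sum_{k,o}c_k|\tilde e^x_u(k,o)|\le|\tilde e^x_u|_v.$$

Multiply by $|g(s_t)|$ and take expectations, which removes the tildes. Summing over $u$ then telescopes to

$$\sum_kc_k\mathsf A_k\le1/\delta.\tag{9}$$

**Step 4: Recursions over age.** The definition of $\operatorname{Next}_u$ gives

$$Z_{u+1}(k+1,o)\le Z_u(k,o)w_o(s_u,a_u),\qquad Z_{u+1}(0)\le\sum_{k<\ell}\sum_oZ_u(k,o)w_o(s_u,a_u).$$

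The initial trace has total mass $1$ and is supported on ages $0$ and $\ell$. By (6),

$$\mathsf P_0\le1+\sum_{k<\ell}(\mathsf A_k+\lambda\mathsf P_k),\qquad\mathsf P_{k+1}\le\mathsf A_k+\lambda\mathsf P_k\quad(k+1<\ell).$$

Since $c_0+c_{k+1}\le5c_k$, these inequalities and (9) give $\Sigma\le\frac12+5/\delta+5\lambda\Sigma$. As $\lambda\le\xi/16<1/10$, we obtain $\Sigma\le11/\delta$. In particular, $\mathsf P_0\le\Sigma/c_0\le11\cdot4^\ell/\delta$.

Applying (6) to one option at a time gives

$$\mathsf R_{k+1}\le\mathsf A_k+\lambda\mathsf R_k+\mathbf 1\{k+1=\ell\}.$$

Also $Z_u(0,o)=\mu(o\mid s_u)Z_u(0)$, so $\mathsf R_0\le\sqrt K\,\mathsf P_0$ by (8). Using $\lambda^{\ell-1-k}\le4^{k+1-\ell}\le4c_k$, we conclude that

$$\mathsf R_\ell\le1+\sum_{k<\ell}\lambda^{\ell-1-k}\mathsf A_k+\lambda^\ell\sqrt K\,\mathsf P_0\le\frac{5+11(4\lambda)^\ell\sqrt K}\delta.$$

The right side of (7) is therefore at most $\xi/\delta$. ∎

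**Lemma A.5 (Decay of cumulants).** For $m\ge1$, $\|B_m\|\le(dH/\delta)(\xi/\delta)^{m-1}$.

*Proof.* We define matrices whose row $x$ is a function of $s_{t(x)}$ and whose sink row is zero. For $m\ge1$, let $F_m[x,y]=\mathbb E[X^m[x,y]\mid s_{t(x)}]$. Set $G_1=F_1$ and

$$G_{m+1}[x,y]=\mathbb E\Big[\sum_{z\ne\dagger}X[x,z]\big(G_m[z,y]-\mathbb EG_m[z,y]\big)\,\Big|\,s_{t(x)}\Big].$$

Lemmas A.3 and A.4 give $\|G_m[x,y]\|_2\le(H/\delta)(\xi/\delta)^{m-1}$. It remains to show that $\mathbb EG_m=B_m$.

We prove by induction that $F_m=\sum_{j=1}^mG_jM_{m-j}$. This holds for $m=1$. If it holds for $m$, subtracting expectations gives

$$F_m=M_m+\sum_{j=1}^m(G_j-\mathbb EG_j)M_{m-j}.$$

The entry $X[x,z]$ is $\mathcal F_{t(z)}$-measurable, while row $z$ of $X^m$ depends only on the trajectory from $s_{t(z)}$ onward. By the Markov property,

$$F_{m+1}[x,y]=\mathbb E\Big[\sum_{z\ne\dagger}X[x,z]F_m[z,y]\,\Big|\,s_{t(x)}\Big].$$

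Substitution gives $F_{m+1}=G_1M_m+\sum_{j=1}^mG_{j+1}M_{m-j}$, which completes the induction. Taking expectations shows that the matrices $\mathbb EG_m$ solve (2), whose solution is unique. ∎

**Proof of Theorem 3.1.** In any Banach algebra, the Neumann series gives

$$\|F^{-1}\|\le A\ \text{ and }\ \|\hat F-F\|\le\frac1{2A}\quad\Longrightarrow\quad\|\hat F^{-1}-F^{-1}\|\le2A^2\|\hat F-F\|.\tag{10}$$

**Step 1: From moments to cumulants.** Work with matrix polynomials in a variable $\zeta$ modulo $\zeta^{n+1}$, under the submultiplicative norm

$$\Big\|\sum_mD_m\zeta^m\Big\|_\delta=\sum_{m\le n}\delta^m\|D_m\|.$$

By (2), $M(\zeta)=\sum_mM_m\zeta^m$ has inverse $I-\sum_mB_m\zeta^m$, and the same holds for the empirical versions. Lemma A.5 gives $\|M^{-1}\|_\delta\le A:=3dH$. By Lemma A.3, $\mathcal E=\|\hat M-M\|_\delta$ satisfies

$$\mathbb E\,\mathcal E\le4nd^2T\sqrt C\,N^{-\alpha}.$$

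Define

$$\Gamma=2A^2\delta^{-n}\mathcal E+\frac{2dH}\delta\Big(\frac\xi\delta\Big)^n.$$

If $\Gamma\le1/(4H)$, then $\mathcal E\le1/(2A)$. In that case (10), Lemma A.5 and $\xi/\delta\le1/2$ give

$$\Big\|\sum_{m\le n}\hat B_m-\sum_{m\ge1}B_m\Big\|\le\Gamma.$$

**Step 2: From cumulants to the value.** If $\Gamma\le1/(4H)$, Lemma A.2 and (10) give $|\hat J-J_T|\le8H^2\Gamma$. Otherwise the same inequality holds because $\hat J$ and $J_T$ lie in $[0,H]$. Also $|J(\Pi)-J_T|\le H\gamma^T\le H/N$.

**Step 3: Choice of the order.** The definition of $n$ gives

$$\xi^n\le N^{-\alpha},\qquad\delta^{-n}\le\delta^{-1}N^{\alpha\log\delta/\log\xi}.$$

Therefore

$$\mathbb E|\hat J-J(\Pi)|\lesssim\sqrt C\,nd^4TH^4\delta^{-2}N^{-\alpha(1-\log\delta/\log\xi)}.$$

The theorem follows from $n\lesssim\log N$, $T\lesssim H\log N$ and $d\le3KT$. ∎

### A.3 Lower Bounds

**Proof of Theorem 4.1.**

**Step 1: Mixing.** Fix the keys. Change coordinates by multiplying every sign on the board of $s$ by $h(s)$. The root then carries $h(s)$, from which $b$ can be recovered. In these coordinates, a uniform state with a given clock consists of a uniform tag and independent uniform cells.

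Under action $1$ at a time $t<L$, the new tag and root are fresh. Each non-leaf cell with content $(j,\psi)$ places $\psi$ in its $j$th child, where $j$ is the first symbol of the route and $\psi$ is the rest of the route together with the sign. Its other children are fresh. The children of a uniform cell are thus independent and uniform. Both actions preserve uniformity, so each $\nu_t$ is uniform on the states with the corresponding clock.

Consider one cell $(j,\psi)$ and its children $(\psi_1,\dots,\psi_W)$. For a mean-zero function $f$ of the children, let $f_j(\psi_j)=\mathbb E[f\mid\psi_j]$ for each fixed $j$. These are projections onto orthogonal subspaces, so

$$\operatorname{Var}\big(\mathbb E[f\mid j,\psi]\big)=\frac1W\sum_j\|f_j\|_2^2\le\frac{\|f\|_2^2}W.$$

The pairs belonging to different cells are independent. The remaining coordinates of the two states are independent of these pairs and of each other. By tensorization, the maximal correlation of consecutive states under action $1$ is at most $W^{-1/2}$.

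Under action $0$, the next state is fresh. Hence, for mean-zero $f$,

$$\mathbb E\big(\mathbb E[f(s_{t+1})\mid s_t,a_t]\big)^2\le\frac{\|f\|_2^2}{CW}\le\sigma^2\|f\|_2^2.$$

For $t\ge L$, the next state is always fresh. Assumption 2.1 follows.

**Step 2: Coverage.** Both actions have behavior probability at least $1/C$, so Assumption 2.2 holds. Before time $L$, the target always plays $1$ if $b_0=+1$ and always plays $0$ otherwise. For $1\le t\le L$, the first event contributes at most $\nu_t$ to the law of $s_t$, because always playing $1$ preserves uniformity. The second contributes $\nu_t/2$. At all other times, the law is $\nu_t$.

**Step 3: The value.** In this step, probabilities refer to the execution of $\Pi$. The signs $h_t=h(s_t)$ are independent and uniform. Suppose a relay option starts at time $t$ with route $j_1\cdots j_\ell$. For $k\le\ell$ and $t+k\le L$, induction shows that cell $j_1\cdots j_k$ of $s_{t+k}$ has route $j_{k+1}\cdots j_\ell$ and sign $h_th_{t+k}$. Up to time $L$, the option therefore terminates at the first $k\le\ell$ with $h_{t+k}=h_t$, and at $k=\ell+1$ if there is none.

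Let $E_t$ be the event that $b_0=+1$ and $\mu$ is called at time $t$. It is determined by $h_0,\dots,h_t$. Put $f_t=\mathbb E[h_t\mathbf 1_{E_t}]$, so that $f_0=1/2$.

For $1\le t\le L$, split $E_t$ according to the time $t-k$ of the previous call. A duration $k\le\ell$ has conditional probability $2^{-k}$ and forces $h_t=h_{t-k}$. A duration $\ell+1$ leaves $h_t$ uniform and contributes zero. Thus

$$f_t=\sum_{k=1}^{\min\{t,\ell\}}2^{-k}f_{t-k}.$$

This gives $f_t=1/4$ for $1\le t\le\min\{\ell,L\}$. Induction with $\sum_{k=1}^\ell\varphi_\ell^{-k}=1$ then gives $f_t\ge\frac14(\varphi_\ell/2)^t$ for all $t\le L$.

Reward is earned exactly when $E_L$ occurs and $b_L=\theta h_L$ equals $+1$. Therefore

$$J(\Pi)=\tfrac12H\gamma^L\big(\Pr(E_L)+\theta f_L\big).$$

This depends on the keys only through $\theta$. Its two values $J_\pm$ differ by

$$\Delta=H\gamma^Lf_L\ge\tfrac H4(\gamma\varphi_\ell/2)^L.$$

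**Step 4: Indistinguishability.** Draw the $\chi_t(i)$, for $0<t<L$, independently and uniformly. Let $\mathbb P_\theta$ be the resulting law of the dataset. The joint law of all tags, signs $b$ and actions does not depend on the keys. Call these variables *good* if both of the following hold:

- No two trajectories share a tag at the same time $t$ with $0<t<L$.
- Every trajectory plays action $0$ at some time before $L$.

They fail to be good with probability at most $LN^2/(4LN^2)+NC^{-L}\le1/2$.

Condition on a good realization. The hidden signs at times $0<t<L$ are then independent and uniform across all times and trajectories, while $h_0=b_0$ and $h_L=\theta b_L$. The law of the boards depends on the hidden signs only through the products $h_th_{t+1}$ with $a_t=1$ and $t<L$.

In each trajectory, let $t_0$ be the first time at which action $0$ is played, and negate $h_{t_0+1},\dots,h_L$. This preserves all those products and the uniform law of the intermediate signs, and it replaces $\theta$ by $-\theta$. Rewards are determined by the clocks and actions. The conditional law of the data is therefore the same for both values of $\theta$, so $\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le1/2$.

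For any estimator,

$$\mathbb E_+|\hat J-J_+|+\mathbb E_-|\hat J-J_-|\ge\Delta\big(1-\operatorname{TV}(\mathbb P_+,\mathbb P_-)\big)\ge\Delta/2.$$

Some choice of keys thus gives expected error at least $\Delta/4$. ∎

**Proof of Proposition 4.2.** For part 1, use the same MDPs with $\ell=1$. The options are $o_0$, $o_1$, and the pairs $(j,z)\in[W]\times\{\pm1\}$, each of which plays $1$ and terminates after one step. At time $0$, select the route of the root together with $z=b_0$.

When $(j,z)$ terminates at time $t$, let $z'$ be $z$ times the sign of cell $j$. If $t<L$, select the current route of the root together with $z'$. If $t=L$, select $o_1$ when $z'b_L=+1$ and $o_0$ otherwise. By induction, $z'=h_t$ at time $t$, so $J(\Pi)=H\gamma^L\mathbf 1\{\theta=+1\}$. Step 4 applies with $\Delta=H\gamma^L$.

For part 2, use the construction of Section 4.1 with $\ell=1$, but set $L=2$. Steps 1–3 are unchanged and give $\Delta=H\gamma^2/8$. Draw $\chi_1$ uniformly. With probability at least $1/2$, the observed tags at clock $1$ are distinct.

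The first state of each recorded transition is uniform given its clock. The transition depends on the keys only if it starts at clock $0$ or $1$, and then only through $h_0h_1$ or $h_1h_2$. Given distinct tags, these products are independent and uniform for either $\theta$. The total variation distance is again at most $1/2$, so the error is at least $\Delta/4$. ∎

### A.4 Minimax Exponents and Sample Complexity

**Proof of Theorem 2.4.** Let $\ell=\lfloor\kappa\rfloor$.

**Step 1: Achievability.** With $K=K_\sigma$, we have $\xi=O(\sigma^{\ell+1-\kappa})\to0$ as $\sigma\to0$. For fixed $\delta$, Theorem 3.1 therefore applies for all small $\sigma$, and $\log\delta/\log\xi\to0$. Hence

$$\liminf_{\sigma\to0}\liminf_{N\to\infty}\frac{-\log\mathfrak R_N(K_\sigma,\sigma)}{\log N}\ge\min\Big\{\frac12,\ \log_C\frac1{\gamma\rho}\Big\}.$$

By Lemma A.1, the right side tends to $\alpha_\ell$ as $\delta\to0$.

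**Step 2: Converse.** Consider a one-action MDP that moves from a fixed initial state to a state whose reward is $1$ with unknown probability and $0$ otherwise, and then to an absorbing state with zero reward. It satisfies Assumption 2.1 for every $\sigma$. Evaluating its policy amounts to estimating a Bernoulli mean, so $\mathfrak R_N\gtrsim\gamma N^{-1/2}$. This settles $\ell=0$, and also $(\ell,C)=(1,2)$, since $\alpha_\ell=1/2$ in both cases.

In all other cases, $\ell+1<C^\ell$. As $\sigma\to0$,

$$(\ell+1)W^\ell+2\sim(\ell+1)C^{-\ell}\sigma^{-2\ell},$$

which is eventually smaller than $K_\sigma$. Theorem 4.1 then gives, for every $N$,

$$\mathfrak R_N(K_\sigma,\sigma)\ge\frac{H\gamma\varphi_\ell}{32}\,(4N)^{-\log_C(2/(\gamma\varphi_\ell))}.$$

Together with the Bernoulli bound, this shows that the limit superior in $N$ is at most $\alpha_\ell$ for all small $\sigma$. ∎

**Proof of Corollary 2.5.**

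**Step 1: Lower bound.** Let $\ell=\lfloor\log K/\log(8/\lambda^2)\rfloor$, so that $2^\ell\ge K^{\theta_-}/2$. If $\ell=0$ or $H<2$, the claimed lower bound is negative. Otherwise,

$$(\ell+1)W^\ell+2\le(4W)^\ell\le(8/\lambda^2)^\ell\le K.$$

Theorem 4.1 at $N=N^*$ then forces $(\gamma\varphi_\ell/2)^L\le1/16$.

For $x=1-2^{-\ell}$, we have $\sum_{k=1}^\ell(2x)^{-k}\ge x^{-1}\sum_{k=1}^\ell2^{-k}=1$. Hence $\varphi_\ell/2\ge1-2^{-\ell}$. Since $1-y\ge4^{-y}$ for $y\in[0,1/2]$, it follows that $L(H^{-1}+2^{-\ell})\ge2$. Thus

$$\min\{H,2^\ell\}\le L\le\log_CN^*+3.$$

**Step 2: Upper bound.** Choose

$$\ell=\Big\lceil\frac{\log K}{\log(1/(16\lambda^2))}\Big\rceil,\qquad\delta=\sqrt{32\lambda}\le\frac14.$$

Then $\xi\le32\lambda=\delta^2$, so Theorem 3.1 applies with $\log\delta/\log\xi\le1/2$. By Lemma A.1,

$$\log(1/\rho)\ge q^\ell/4\ge K^{-\theta_+}/12.$$

Since also $\log(1/\gamma)\ge1/H$,

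$$\alpha^{-1}\le12\min\{H,K^{\theta_+}\}\log C.$$

Using $\log^6N\le(24/\alpha)^6N^{\alpha/4}$, Theorem 3.1 gives

$$\mathfrak R_N(K,\sigma)\lesssim\sqrt C\,\lambda^{-1}K^4H^9\alpha^{-6}N^{-\alpha/4}.$$

The risk is therefore at most $H/256$ for some $N$ with $\log N\lesssim\alpha^{-1}\log(CKH/\lambda)$. Dividing by $\log C$ proves the upper bound. The statements about $\theta_\pm$ follow directly from their formulas. ∎
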